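# Student-Teacher Learning from Linear Features to Decision Trees of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that computes a decision tree can be distilled into an explicit tree if its hidden features linearly encode the tree's nodes. The known algorithm runs in polynomial time on uniform inputs, but on general distributions its time bound is exponential in the depth. We remove this dependence and determine how accurate the encoding must be. For a teacher with $m$ features, we prove three facts. (1) It encodes at most $m^{\log_2 3}$ conjunctions exactly, and only polynomially many with error up to order $1/\sqrt{m\log m}$. (2) At this error level, a deterministic polynomial-time algorithm recovers an exactly equivalent tree of no larger size, at any depth, without samples or norm bounds. The method extends to numerical attributes, forests and DNF formulas. (3) At error $m^{-1/2+\kappa}$, for any fixed $\kappa>0$, distillation into a tree of the same size is W[1]-hard.

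## 1 Introduction

### 1.1 What is distillation into a decision tree?

Suppose that a trained network, the *teacher*, happens to compute a small decision tree. We would like to write that tree down as the *student*. The teacher's outputs are of limited help, since finding a small tree from queries is NP-hard [10]. It is therefore natural to turn to the hidden features.

Hong, Mao, Lin and Chan [9] identified a reason why hidden features help. If the teacher decomposes its target into simple units, the student can solve one small regression per unit. The cost then depends on the complexity of a unit rather than that of the target. They proved this for the sample complexity of sparse regression with noisy inputs, with the units handed to the student.

We study a computational problem with a similar divide-and-conquer structure. The units of a tree are its nodes, and even a very deep node differs from its parent by a single test. In the distillation framework of Boix-Adserà [2], each node is an *unknown* linear function of the teacher's features. His algorithm for general distributions takes time polynomial in $2^{\text{depth}}$, which can be exponential in the size of the tree. This leaves three questions: *Is the dependence on depth necessary? Can richer classes be distilled? How accurate must the features be?*

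Our answers are as follows.

> - A teacher can represent only **polynomially many rules**, and the student can list them.
> - Once the rules are listed, **depth costs nothing**, under every distribution.
> - Efficient distillation **stops at probe error about $m^{-1/2}$**, where $m$ is the number of features.

### 1.2 Related works

Decision trees are hard to learn from random examples under subexponential LWE [14]. With queries, Boolean trees can be learned in polynomial time [3], but the hypothesis is a depth-three formula rather than a tree.

Three papers are closest to ours. The first is [2], whose plan we keep: find candidate nodes by linear probing, then assemble a tree by dynamic programming [8]. That work assumes Boolean inputs and exact linear representation. Its running time depends on the norms of the probes and features and, for general distributions, on $2^{\text{depth}}$. We remove all four restrictions. It also proposes distilling into classes more expressive than trees, which we do in Section 4.2. The second is [12], which extends the framework to graph networks and still needs trees of small depth. The third is [10], whose reduction we reuse in Section 5. Our addition is a teacher that approximately represents the optimal tree and can be built without knowing it.

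Several tools are adapted from elsewhere. The induction in Lemma 1 is in the spirit of bounds for product codes [15]. Lemma 2 is an analogue, for arbitrary 0/1 matrices, of the rank bound for perturbed identity matrices [1]. Lemma 3 uses the basis propagation of [13], and pruning a list one coordinate at a time is familiar from [11]. The incoherent vectors in Lemma 7 come from [4].

### 1.3 Scope and limitations

As in [2], the student may evaluate the teacher anywhere, and the representation assumption concerns the whole input domain. We do not treat probes that are accurate only on average, or students that are general circuits. Our computational lower bound concerns students no larger than the teacher's tree. The results are theoretical, and we have not optimized the polynomials.

## 2 Background

The input domain is $X=\{0,\dots,2^b-1\}^d$, so there are $d$ attributes of $b$ bits each. A *box* is a product of $d$ nonempty integer intervals, called its *sides*. We identify a box with its indicator function. When $b=1$, the boxes are the subcubes, that is, the conjunctions of literals.

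A decision tree has tests "$x_i\le\theta$" at its internal nodes and labels in $\{0,1\}$ at its leaves. Its *size* is its number of leaves. We discard unreachable nodes, so the inputs reaching any node form a box.

A teacher consists of a classifier $f:X\to\{0,1\}$ and a feature map $\varphi:X\to\mathbb Q^m$. A box $B$ is *$\eta$-represented* if some probe $w\in\mathbb R^m$ satisfies

$$|w\cdot\varphi(x)-B(x)|\le\eta\quad\text{for all }x\in X. \tag{1}$$

A tree is $\eta$-represented if the boxes of all its nodes are. Throughout, we write

$$r=m(\lceil\log_2 m\rceil+2),\qquad \eta_m=\frac1{4\lceil\sqrt r\,\rceil},\qquad N=r^p,$$

where $p=\log_2 3$ if $b=1$ and $p=2$ otherwise.

> Conventions for Sections 3 and 4:
> - Convention 1: The student can evaluate $f$ and $\varphi$ at points of its choice. Running times are also polynomial in the cost of one evaluation, which bounds the bit length of the features.
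> - Convention 2: "Represented" means $\eta_m$-represented. The probes are unknown and may have any norm.

The linear representation hypothesis of [2] is the case $b=1$, $\eta=0$, with bounded norms.

## 3 Message I: A teacher represents few rules

A search that extends nodes one test at a time also finds represented boxes that do not belong to the tree. These could multiply at every level. A dimension count alone does not exclude this, because an $m$-dimensional space can contain $2^m$ Boolean functions. Boxes turn out to be much more constrained.

> **Message I**: The teacher's units of knowledge are few, and they can be found.
> - Section 3.1: At most $N$ boxes are represented (Theorem 1).
> - Section 3.2: Those containing a given point can be listed in polynomial time (Theorem 2).

### 3.1 Counting the rules

**Theorem 1.** *For every feature map, at most $m^p$ boxes are $0$-represented, and at most $N$ boxes are represented.*

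*Proof.* Deferred to Section A of the supplement.

**Interpreting the theorem.** The bound does not grow with the number of attributes or the number of tests in a rule. Both exponents are optimal. The functions of $k$ bits form a space of dimension $2^k$ that contains $3^k$ subcubes. The functions of one attribute with $m$ values contain $m(m+1)/2$ intervals.

### 3.2 Listing the rules

**Theorem 2.** *Given $x\in X$, a deterministic algorithm computes, in time $\mathrm{poly}(d,b,m)$, a list $\mathcal L(x)$ of at most $N$ boxes that includes every represented box containing $x$.*

*Proof.* Deferred to Section A of the supplement.

The student cannot check (1) on all of $X$. Uniform samples do not help, since a deep box looks like the zero function on them. We instead construct a small set of points that preserves all linear independence among the current candidates. Some false candidates may pass the probe on this set, but the counting argument applies to everything that passes.

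## 4 Message II: Depth costs nothing

> **Message II**: A student that learns one rule at a time needs no assumption on the depth or the distribution.
> - Section 4.1: Represented trees can be distilled exactly (Theorem 3).
> - Section 4.2: The method also handles agnostic distillation, forests and DNF formulas (Theorem 4).

### 4.1 Exact distillation

**Theorem 3.** *Suppose that $f$ is computed by a represented tree of size $s$ and arbitrary depth. A deterministic algorithm outputs, in time $\mathrm{poly}(d,b,m)$ and without samples, a tree of size at most $s$ that equals $f$ on all of $X$.*

*Proof.* Deferred to Section B of the supplement.

**Interpreting the theorem.** One student has zero error under all distributions simultaneously. In particular, the factor $2^{\text{depth}}$ in [2] is unnecessary. The size does not appear in the running time because a represented tree always has $s<r$.

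### 4.2 Beyond a single tree

For a distribution $\mu$ on $X$, write $\mathrm{err}(h)=\Pr_{x\sim\mu}[h(x)\ne f(x)]$.

**Theorem 4.** *Given samples from an arbitrary $\mu$, each of the following can be done with probability at least $1-\delta$, in time polynomial in $d,b,m,s,1/\epsilon,\log(1/\delta)$ and, in (ii), $T$.*

*(i) For arbitrary $f$, output a tree $h$ of size at most $s$ such that $\mathrm{err}(h)\le\mathrm{err}(h^*)+\epsilon$ for every represented tree $h^*$ of size at most $s$. This takes $O((s\log(2m)+\log(1/\delta))/\epsilon^2)$ samples.*

*(ii) If $f$ is the majority of an odd number $T$ of represented trees of size at most $s$, output a majority of $O(T^2\log(2/\epsilon))$ trees of size at most $s$, with error at most $\epsilon$.*

*(iii) If $f$ is a union of $s$ represented boxes, output a union of at most $\lceil s\ln(2/\epsilon)\rceil$ boxes, with error at most $\epsilon$.*

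*Proof.* Deferred to Section B of the supplement.

For $b=1$, part (iii) distills DNF formulas of any width into DNF formulas. Only the complete terms need to be represented. Nothing is assumed about their partial conjunctions.

## 5 Message III: Superposition ends efficient distillation

At errors above $m^{-1/2}$, a teacher can store far more than $m$ units along nearly orthogonal directions. This is known as superposition [6]. We show that it is an obstacle for every algorithm.

> **Message III**: The exponent $1/2$ in the error tolerance $\eta_m$ is optimal (Theorem 5).

**Theorem 5.** *Let $b=1$.*

*(i) Fix $\kappa\in(0,1/2)$. Consider a randomized algorithm that receives circuits for $f$ and $\varphi$, an integer $s$, and samples from an arbitrary $\mu$, and runs in time polynomial in the circuit sizes, $d$, $m$, $s$ and $1/\epsilon$. Suppose that whenever $f$ is computed by an $m^{-1/2+\kappa}$-represented tree of size at most $s$, it outputs a tree of size at most $s$ and error at most $\epsilon$ with probability at least $2/3$. Then one can decide whether an $n$-vertex graph has an independent set of size $q$ in randomized time $2^{O(q)}\mathrm{poly}(n)$.*

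*(ii) For some $\eta=O(\log^{14}m/\sqrt m)$, exact distillation of $\eta$-represented trees from evaluations of $f$ and $\varphi$ requires $m^{\Omega(\log m)}$ evaluations, for infinitely many $m$. This holds even when $d,s=O(\log^2m)$ and the student may have any size.*

*Proof.* Deferred to Section C of the supplement.

**Interpreting the theorem.** Independent Set is W[1]-complete [5], so the algorithm in (i) would give randomized fixed-parameter algorithms for all of W[1]. The hard teachers have probe and feature norms at most $m$, so polynomial norm bounds would not help. Part (ii) is unconditional and matches Theorem 3 up to logarithmic factors in $\eta$.

## 6 Conclusion

A teacher's decomposition into rules can be recovered even when it is hidden behind unknown linear probes. This gives exact polynomial-time distillation of trees of any depth, and distribution-free distillation of forests and DNF formulas. For trees, the tolerable probe error is $m^{-1/2}$ up to lower-order factors. It remains open whether a polynomially larger student tree can be found efficiently from samples beyond that threshold.

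# Supplementary Materials

## A Proofs for Section 3

### A.1 Notations and Conventions

For a family $\mathcal F$ of distinct boxes, $\dim\mathcal F$ is the dimension of the span of their indicators. A box *passes on* a set $Z\subseteq X$ if some $w$ satisfies the inequality in (1), with $\eta=\eta_m$, at all points of $Z$. For an explicitly listed $Z$, this is a linear program and can be decided in polynomial time.

### A.2 Proof of Theorem 1

The $0$-represented boxes lie in a space of dimension at most $m$, so Lemma 1 gives the first bound.

For the second, form the 0/1 matrix $(B(x))_{B,x}$, whose rows are the represented boxes. It is entrywise within $\eta_m$ of $(w_B\cdot\varphi(x))_{B,x}$, which has rank at most $m$. By Lemma 2, its rank is less than $r$. By Lemma 1, it has at most $r^p$ rows. ∎

### A.3 Proof of Theorem 2

For $0\le j\le d$, let $X_j$ be the box of points that agree with $x$ in all coordinates after $j$. Thus $X_0=\{x\}$ and $X_d=X$.

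Start from $\mathcal L_0=\{X_0\}$. To build $\mathcal L_j$, take each box in $\mathcal L_{j-1}$ and replace its $j$-th side by each interval that Lemma 5 returns for $(x,j)$. This gives at most $Nr^2$ boxes inside $X_j$. Apply Lemma 4 with $X'=X_j$, and call the result $\mathcal L_j$. It has at most $N$ members.

Let $B$ be a represented box containing $x$, and suppose inductively that $B\cap X_{j-1}\in\mathcal L_{j-1}$. Lemma 5 returns the $j$-th side of $B$, so $B\cap X_j$ is a candidate. It passes on $X_j$ with the probe of $B$, so it is kept. Hence $B\in\mathcal L_d$, and we output $\mathcal L(x)=\mathcal L_d$. Each of the $d$ steps takes polynomial time. ∎

### A.4 Main Lemmas

**Lemma 1 (Boxes in a subspace).** *Every family $\mathcal F$ of distinct boxes satisfies $|\mathcal F|\le(\dim\mathcal F)^p$. The bound with exponent $2$ also holds for intervals in any finite ordered set.*

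*Proof.* We use induction on $d$.

**Step 1: One attribute.** If $b=1$, there are three intervals and any two are independent. The bound follows from $3=2^p$.

In general, taking successive differences maps the indicator of $[a,c]$ to $e_a-e_{c+1}$, and this linear map is injective. The family becomes the edge set of a simple graph. If its components have $k_i+1$ vertices, then $\dim\mathcal F=\sum_i k_i$. The number of edges is at most $\sum_i k_i(k_i+1)/2\le(\sum_i k_i)^2$.

**Step 2: A lower bound on the dimension.** Group the boxes by their last side $I$. Let $\mathcal F_I$ be the corresponding family of $(d-1)$-dimensional boxes, and set $n_I=\dim\mathcal F_I$. For integers $t\ge1$, define

$$\rho_t=\dim\{I:n_I\ge t\},\qquad S_t=\rho_1+\dots+\rho_t,\qquad S_0=0.$$

Choose a basis $\mathcal B$ among the intervals greedily, in order of decreasing $n_I$. Exactly $\rho_t$ of its members have $n_I\ge t$. Since the intervals in $\mathcal B$ are independent, the spaces $\mathrm{span}(\mathcal F_I)\otimes I$ for $I\in\mathcal B$ form a direct sum. Therefore

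$$\dim\mathcal F\ge\sum_{I\in\mathcal B}n_I=\sum_t\rho_t. \tag{2}$$

**Step 3: An upper bound on the size.** By the induction hypothesis and Step 1,

$$|\mathcal F|\le\sum_I n_I^p=\sum_t\big(t^p-(t-1)^p\big)\,|\{I:n_I\ge t\}|\le\sum_t\Big((t\rho_t)^p-((t-1)\rho_t)^p\Big).$$

The sequence $\rho_t$ is nonincreasing, so $S_{t-1}\ge(t-1)\rho_t$. By convexity, $(u+\rho_t)^p-u^p$ is nondecreasing in $u\ge0$. The $t$-th term is thus at most $S_t^p-S_{t-1}^p$. These bounds telescope to $(\sum_t\rho_t)^p$, and (2) finishes the proof. ∎

**Lemma 2 (Approximate rank of 0/1 matrices).** *A 0/1 matrix that is entrywise within $\eta_m$ of a matrix of rank at most $m$ has rank less than $r$.*

*Proof.* Otherwise it has a nonsingular $r\times r$ submatrix $M$. Its entries are integers, so $|\det M|\ge1$. Let $\sigma_1\ge\dots\ge\sigma_r$ be its singular values. Then

$$\sum_{i\le m}\sigma_i^2\le\|M\|_F^2\le r^2,\qquad \sum_{i>m}\sigma_i^2\le r^2\eta_m^2\le\frac r{16}.$$

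The second bound uses the Eckart–Young theorem: its left side is the least squared Frobenius distance from $M$ to a matrix of rank at most $m$.

Write $r=Km$. Then $K\ge2$, $m\le2^{K-2}$ and $K^2\le4^{K-1}$. Applying the AM–GM inequality to each group of singular values gives

$$(\det M)^2\le\Big(\frac{r^2}m\Big)^m\Big(\frac r{16(r-m)}\Big)^{r-m}\le\big(K^2m\,8^{-(K-1)}\big)^m\le2^{-m}<1,$$

a contradiction. ∎

### A.5 Auxiliary Lemmas

**Lemma 3 (Test sets).** *Given a list $\mathcal C$ of boxes inside a box $X'$, one can compute in polynomial time a set $Z\subseteq X'$, with $|Z|\le|\mathcal C|$, such that every function in $\mathrm{span}(\mathcal C)$ that vanishes on $Z$ is identically zero.*

*Proof.* For a value $t$ in the $j$-th side of $X'$, let $u_j(t)\in\{0,1\}^{\mathcal C}$ record which boxes have $t$ in their $j$-th side. This vector changes only at the boundaries of those sides. We can therefore compute a set $G_j$ of at most $2|\mathcal C|+1$ points on which it takes all its values.

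Let $M_j(x_1,\dots,x_j)$ be the entrywise product of $u_1(x_1),\dots,u_j(x_j)$, with $M_0$ the all-ones vector. We maintain a set $Z_j$ of at most $|\mathcal C|$ prefixes whose vectors span all values of $M_j$. Initially, $Z_0$ contains the empty prefix.

The entrywise product is bilinear, so the vectors indexed by $Z_{j-1}\times G_j$ span all values of $M_j$. Gaussian elimination selects a basis among them, which defines $Z_j$.

Take $Z=Z_d$. Since $\sum_B c_BB(x)=c\cdot M_d(x)$ on $X'$, a combination that vanishes on $Z$ vanishes on $X'$. It also vanishes outside $X'$. ∎

**Lemma 4 (Filtering).** *Given a list $\mathcal C$ of boxes inside a box $X'$, one can compute in polynomial time a sublist of size at most $N$ that includes every member passing on $X'$.*

*Proof.* Remove duplicates, construct $Z$ by Lemma 3, and keep the boxes that pass on $Z$. Every box passing on $X'$ is kept.

By Lemma 2, the restrictions of the kept boxes to $Z$ span a space of dimension less than $r$. Restriction to $Z$ is injective on their span, so the kept boxes themselves span a space of dimension less than $r$. Lemma 1 bounds their number by $N$. ∎

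**Lemma 5 (Searching along one attribute).** *Given $x$ and $j$, one can compute in polynomial time at most $r^2$ intervals that include the $j$-th side of every represented box containing $x$.*

*Proof.* Identify the line through $x$ in direction $j$ with $\{0,\dots,2^b-1\}$. Maintain a grid $G$ on this line, initially $\{0,x_j,2^b-1\}$.

Call a nonempty run $J$ of consecutive grid points *alive* if the interval $[\min J,\max J]$ passes on $G$. By Lemmas 2 and 1, at most $r^2$ runs are alive. We find them by solving at most $|G|^2$ linear programs.

In one round, consider each pair of neighboring grid points such that some alive run contains exactly one of the two. Add the pair's midpoint, rounded down, to $G$. This adds at most $2r^2$ points. Perform $b$ rounds, so that $|G|\le3+2br^2$. Then output $[\min J,\max J]$ for each run $J$ that is alive on the final grid.

Let $I$ be the $j$-th side of a represented box containing $x$. The run $I\cap G$ is always alive. Hence every gap between a grid point in $I$ and a neighboring grid point outside $I$ shrinks, in each round, from length $g$ to at most $\lceil g/2\rceil$. After $b$ rounds, these gaps have length one. Both endpoints of $I$ are then in $G$, so $I$ is output. ∎

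## B Proofs for Section 4

Both proofs use the dictionary $\mathcal D$ of Lemma 6. A *$\mathcal D$-tree* is a tree all of whose node boxes lie in $\mathcal D$. Every represented tree is a $\mathcal D$-tree.

### B.1 Proof of Theorem 3

**Step 1: An explicit formula for $f$.** The function $f$ is the sum of the boxes of the leaves labeled 1, so $f\in\mathrm{span}(\mathcal D)$. Construct a test set $Z$ for $\mathcal D$ by Lemma 3. Evaluate $f$ on $Z$ and solve

$$\sum_{B\in\mathcal D}c_BB(z)=f(z),\qquad z\in Z.$$

A solution exists. By the property of $Z$, every solution satisfies $f=\sum_Bc_BB$ on all of $X$.

**Step 2: Recognizing leaves.** For any box $C$, we can now compute $\sum_{x\in C}f(x)=\sum_Bc_B|B\cap C|$. The function $f$ is constant on $C$ exactly when this number is $0$ or $|C|$.

**Step 3: Assembling the tree.** Process the boxes $C\in\mathcal D$ in order of increasing cardinality. If $f$ is constant on $C$, set $\mathrm{opt}(C)=1$. Otherwise set

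$$\mathrm{opt}(C)=\min\{\mathrm{opt}(C')+\mathrm{opt}(C'')\}.$$

The minimum is over pairs $C',C''\in\mathcal D$ obtained by splitting $C$ with one test, and is $\infty$ if there are none.

By induction, $\mathrm{opt}(C)$ is the least size of a $\mathcal D$-tree with root box $C$ that computes $f$ on $C$. Thus $\mathrm{opt}(X)\le s$. Following the minimizing splits produces the student. Since $|\mathcal D|\le N$, all steps take polynomial time. ∎

### B.2 Proof of Theorem 4

**(i)** If $X\notin\mathcal D$, no tree is represented and any single leaf will do. Assume that $X\in\mathcal D$.

For a weighted sample, let $L(C,k)$ be the least weighted error inside $C$ of a $\mathcal D$-tree with root box $C$ and at most $k$ leaves. It is the smaller of two quantities: the error of the best single leaf, and the minimum of $L(C',k')+L(C'',k-k')$ over splits within $\mathcal D$ and $1\le k'<k$. We can therefore minimize weighted empirical error over $\mathcal D$-trees of size at most $s$ in polynomial time.

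Such a tree is determined by listing its nodes in preorder, each with its box and a mark in $\{\text{internal},0,1\}$. There are at most $(3N)^{2s}$ such lists, and $\mathcal D$ does not depend on the sample. With the stated number of samples, Hoeffding's inequality and a union bound put all their empirical errors within $\epsilon/2$ of their true errors, with probability at least $1-\delta$. The empirical minimizer satisfies the claim.

**(ii)** At every point, at least $(T+1)/2$ of the teacher's trees agree with $f$. Under any weighting of the sample, one of them therefore has error at most $1/2-1/(2T)$. The minimizer from (i) does at least as well.

Boosting [7] turns a procedure with weighted error at most $1/2-\gamma$ into a majority of $O(\gamma^{-2}\log(2/\epsilon))$ of its hypotheses, with empirical error at most $\epsilon/2$. Here it uses $T'=O(T^2\log(2/\epsilon))$ trees. There are at most $(3N)^{2sT'}$ majorities of this form, so uniform convergence within $\epsilon/2$ needs only polynomially many samples.

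**(iii)** Collect the lists $\mathcal L(x)$ of all positive sample points $x$. Discard every box that contains a negative sample point. Each of the teacher's $s$ boxes that meets the sample remains, so at most $s$ remaining boxes cover all positive points.

Repeatedly choose the box covering the most uncovered positive points. Each choice covers at least a $1/s$ fraction of them. After at most $s'=\lceil s\ln(2/\epsilon)\rceil$ choices, the empirical error is at most $\epsilon/2$.

There are at most $(2^{2bd}+1)^{s'}$ unions of at most $s'$ boxes. Hence $O((s'bd+\log(1/\delta))/\epsilon^2)$ samples give uniform convergence within $\epsilon/2$. ∎

### B.3 Main Lemma

**Lemma 6 (Dictionary).** *Every represented tree has fewer than $r$ leaves. In deterministic polynomial time, one can compute a list $\mathcal D$ of at most $N$ boxes that includes every node box of every represented tree.*

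*Proof.* The leaf boxes of a tree are disjoint and nonempty, hence independent. If they are represented, Lemma 2 shows that there are fewer than $r$ of them. The depth is then also less than $r$.

Set $\mathcal D_0=\{X\}$. Given $\mathcal D_t$, take the coordinatewise smallest and largest points of each of its boxes. Add the lists $\mathcal L(x)$ of all these points to $\mathcal D_t$. Apply Lemma 4 with $X'=X$ to obtain $\mathcal D_{t+1}$. Each round handles at most $N+2N^2$ boxes.

We claim that $\mathcal D_t$ includes all nodes of depth at most $t$ in all represented trees. This holds for $t=0$. If a node is in $\mathcal D_t$, one of its children contains its smallest point and the other contains its largest point. Both children are represented, so Theorem 2 adds them. Filtering never removes a represented box, which proves the claim. Output $\mathcal D=\mathcal D_r$. ∎

## C Proofs for Section 5

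Call a subcube of $\{0,1\}^d$ *$q$-simple* if its set of fixed coordinates is obtained from a union of at most three intervals of $\{1,\dots,d\}$ by deleting at most $q$ elements. Lemma 7 gives one feature map that approximately represents all such subcubes at once.

### C.1 Proof of Theorem 5(i)

Consider a graph with vertices $\{1,\dots,n\}$ and a nonempty edge set $E$, and let $q\le n$. Set $k=n-q$ and $\ell=n^3$.

We use the padded edge function of [10], and include its analysis because we need the shape of the small tree. The variables are $x_1,\dots,x_n$, followed by consecutive strings $y_1,\dots,y_n\in\{0,1\}^\ell$. Thus $d=n(\ell+1)$. The *block* of a vertex $v$ consists of $x_v$ and $y_v$.

Define $f=1$ exactly when $x$ is the indicator vector of an edge $\{u,v\}$ and both $y_u$ and $y_v$ are all ones. Set

$$s=(k+|E|)(\ell+n+1)+1.$$

For an edge $e$, let $z_e$ have ones exactly on the blocks of its two endpoints. Let $S$ consist of the points $z_e$ and all points obtained from one of them by changing a single 1 to 0. The former have label 1 and the latter have label 0.

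**Step 1: An independent set gives a small tree with simple nodes.** Let $U$ be an independent set of size $q$. The tree reads the variables $x_v$ with $v\notin U$ in increasing order. If all are zero, it outputs 0, which is correct because $U$ contains no edge. At the first $v$ with $x_v=1$, it proceeds as follows.

1. It reads $y_v$ in order, and outputs 0 on any zero.
2. It reads the unread $x$-variables in increasing order until it finds some $x_u=1$. It outputs 0 if there is none or if $\{u,v\}\notin E$.
3. It reads the remaining $x$-variables in order, and outputs 0 on any one.
4. It reads $y_u$ in order, outputs 0 on any zero, and otherwise outputs 1.

This tree computes $f$. Each of the $k$ choices of $v$ contributes at most $1+\ell+n$ internal nodes up to item 2. Each edge reaches item 3 in at most one branch, where it contributes at most $n+\ell$ more. The size is therefore at most $s$.

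At every node, the variables read so far are a prefix of $x$ with a subset of $U$ deleted, together with prefixes of at most two $y$-strings. So every node box is $q$-simple.

**Step 2: Without an independent set, no small tree fits $S$.** Take any tree that agrees with $f$ on $S$. The path of $z_e$ must read all $2(\ell+1)$ ones of $z_e$. Otherwise a negative point of $S$ would reach the same leaf.

Call the path of the all-zero input the *spine*. The path of $z_e$ leaves the spine when it first reads a one. If that variable is in the block of $v$, assign $e$ to $v$. The exit node is then the first spine node that reads the block of $v$, so it depends only on $v$. The vertices that receive an edge form a vertex cover $V'$.

Fix $v\in V'$, and consider its exit node together with the subtree entered on answer 1. These nodes read the whole block of $v$, and the whole block of $u$ for each edge $\{u,v\}$ assigned to $v$. These sets of nodes are disjoint for different $v$. The tree therefore has at least $(\ell+1)(|V'|+|E|)$ internal nodes.

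If there is no independent set of size $q$, then $|V'|\ge k+1$. Since $n(k+|E|)\le n^3<\ell+1$, we have

$$(\ell+1)(k+1+|E|)>(k+|E|)(\ell+n+1)=s-1.$$

The tree then has more than $s$ leaves.

**Step 3: The reduction.** Choose the least prime $P$ for which $m=P^2$ satisfies $m^\kappa\ge2^{q+1}(d+1)^7$. By Bertrand's postulate, $m\le(2^qd)^{O(1/\kappa)}$. Build circuits for $f$ and for the map $\varphi$ of Lemma 7. Neither requires knowing $U$.

Run the supposed algorithm, up to its time bound, with $\mu$ uniform on $S$ and $\epsilon=1/(2|S|)$. Accept if it returns a tree of size at most $s$ that agrees with $f$ on $S$.

If an independent set of size $q$ exists, Step 1 and Lemma 7 show that $f$ has an $m^{-1/2+\kappa}$-represented tree of size at most $s$. We then accept with probability at least $2/3$. Otherwise, Step 2 shows that we never accept. For fixed $\kappa$, the total time is $2^{O(q)}\mathrm{poly}(n)$. The norm bounds in Lemma 7 are at most $m$ for this choice of $P$. ∎

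### C.2 Proof of Theorem 5(ii)

Let $m$ be the square of a prime, set $d=\lceil\log_2^2m\rceil$, and take $\varphi$ from Lemma 7. For $a\in\{0,1\}^d$, let $f_a$ be the indicator of the point $a$.

Reading the variables in order gives a tree for $f_a$ with $d+1$ leaves. All its nodes are $0$-simple, so it is $O(\log^{14}m/\sqrt m)$-represented.

Choose $a$ uniformly. The map $\varphi$ does not depend on $a$, and every evaluation of $f_a$ returns 0 until $a$ itself is queried. An algorithm making $Q$ evaluations therefore identifies $f_a$ with probability at most $(Q+1)/2^d$. Success probability $2/3$ requires $Q=m^{\Omega(\log m)}$. ∎

### C.3 Main Lemma

**Lemma 7 (A teacher in superposition).** *Let $P$ be prime and $m=P^2$. There is a map $\varphi:\{0,1\}^d\to\mathbb Z^m$, computable in time $\mathrm{poly}(d,m)$, such that for every $q$, every $q$-simple subcube is $\eta$-represented with*

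$$\eta=\frac{2^{q+1}(d+1)^7}{\sqrt m}.$$

*The probes have norm at most $2^q$, and $\|\varphi(x)\|\le(d+1)^6m^{1/4}$.*

*Proof.* Call the $0$-simple subcubes *atoms*. There are at most $(d+1)^6$ unions of at most three intervals. Each $x$ therefore lies in at most $(d+1)^6$ atoms, and these can be enumerated.

Encode each atom $A$ injectively by $2d$ bits. Use these bits as the coefficients of a polynomial of degree less than $2d$ over $\mathbb F_P$. Let $v_A\in\{0,1\}^{\mathbb F_P\times\mathbb F_P}$ be the indicator of its graph. Then $v_A\cdot v_A=P$. For $A\ne A'$, we have $0\le v_A\cdot v_{A'}<2d$, because the difference of their polynomials has fewer than $2d$ roots.

Define $\varphi(x)=\sum_{A\ni x}v_A$. For every atom $A$ and every $x$,

$$\Big|\frac{v_A}{P}\cdot\varphi(x)-A(x)\Big|\le\frac{2d(d+1)^6}{P}.$$

A $q$-simple subcube is a disjoint union of at most $2^q$ atoms, obtained by fixing its deleted coordinates in all possible ways. Summing their probes gives the stated error. The norm bounds follow from $\|v_A\|=\sqrt P$ and the triangle inequality. ∎
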